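# Tight Lower Bounds for Gaussian Process Optimization with Upper Confidence Bound and Pure Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the guarantees of GP-UCB-PE, the batch algorithm of Contal, Buffoni, Robicquet and Vayatis, can be pushed. With $T$ batches of size $K$ and information gain $\gamma$, the total regret of its $TK$ queries was announced to be $\tilde O(\sqrt{TK\gamma})$, with dimension-free constants. A gap in the proof was noticed recently, and the true behavior was left open. We show that the bound is false. It fails by a factor $K^{1/2-o(1)}$ for independent Gaussian values, and by a factor exponential in the dimension for the RBF kernel. Up to logarithms, the worst case over centered priors is
$$K+\sqrt{TK\gamma}+\min(T,\gamma)\sqrt{K\min(K,\gamma)},$$
whatever the constants in the algorithm. For the regret of the best point of each batch, we find a sharp threshold. The announced $\sqrt K$ speed-up holds after the first batch, and the constant $2$ in the relevant region can be lowered to $\sqrt2$. With any smaller constant, the whole speed-up can be lost.

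## 1 Introduction

When a function is costly to evaluate and $K$ evaluations can run at once, one would like $T$ batches to be worth $TK$ sequential queries. Under a Gaussian process prior, the reference is the sequential GP-UCB algorithm [2]. Its batch version GP-BUCB [3] reaches a comparable regret after an initialization phase, whose length is of order $K$ times the information gain.

Contal et al. [1] proposed GP-UCB-PE in order to remove this phase. One query of each batch follows the UCB rule. The others reduce the posterior variance in a *relevant region*, which is recomputed at every round. Their main theorem has two parts. The regret of the best point of each batch improves on the sequential bound by $\sqrt K$, and the regret of all the queries is as small as if they were sequential. The scheme was later extended with determinantal point processes [4].

Takeno and Iwazaki [5] recently pointed to an unjustified inequality in the proof of the second part, and described the exact regret of the algorithm as unclear. Existing results do not settle the question. The lower bounds of [6, 7, 8] hold for all algorithms over RKHS balls and do not single out GP-UCB-PE. The upper bounds without initialization concern other algorithms, such as batched elimination [6] and batched Thompson sampling [5].

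We settle it for finite domains. We first give a counterexample to the second part, for the published algorithm and calibration. We then find the worst-case order of both regrets, up to logarithms, for all constant widths of the confidence region and of the relevant region. The lower bounds share one mechanism. A point that has left the relevant region can return, and since its variance is then the largest, it attracts a whole batch. We exhibit priors on which such returns are spread over many different rounds.

Section 2 fixes the notation and Section 3 recalls the algorithm. Section 4 states, discusses and proves the bounds.

## 2 Problem Statement and Background

### 2.1 Objective

The domain $\mathcal X$ is finite, $f\sim GP(0,k)$ with $k(x,x)\le1$, and $x^\star$ maximizes $f$. In round $t=1,2,\dots$, a policy selects $K\ge2$ points $x_t^0,\dots,x_t^{K-1}$. It then observes their values with independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$. As in [1], the *batch regret* and the *full regret* are
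$$R_T^K=\sum_{t\le T}\min_{i<K}\big(f(x^\star)-f(x_t^i)\big),\qquad R_{TK}=\sum_{t\le T}\sum_{i<K}\big(f(x^\star)-f(x_t^i)\big).$$
Clearly $KR_T^K\le R_{TK}$.

### 2.2 Gaussian Processes

Let $\hat\mu_t$ and $\hat\sigma_t$ be the posterior mean and deviation at the start of round $t$. Let $\hat\sigma_t^{(i)}$ be the deviation updated with the locations $x_t^0,\dots,x_t^{i-1}$.

Queries whose values have covariance matrix $\mathbf C$ bring the information $\frac12\log\det(\mathbf I+\sigma^{-2}\mathbf C)$. We write $\gamma_n$ for its maximum under the prior over $n$ queries, repetitions allowed. By the chain rule [2, Lemma 5.3], the information $I_t$ brought by round $t$ satisfies
$$I_t=\frac12\sum_{i<K}\log\big(1+\sigma^{-2}\hat\sigma_t^{(i)}(x_t^i)^2\big),\qquad \sum_{t\le T}I_t\le\gamma_{TK}.\tag{1}$$
If $\mathbf C$ has rank at most $\nu$, concavity gives
$$\frac12\log\det(\mathbf I+\sigma^{-2}\mathbf C)\le\frac\nu2\log\Big(1+\frac{\operatorname{tr}\mathbf C}{\nu\sigma^2}\Big)\le\frac{\operatorname{tr}\mathbf C}{2\sigma^2}.\tag{2}$$

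We use three classical facts (see [13, 14] for the first two).

- The maximum of $n$ independent standard normals is $\sqrt{2\log n}+o(1)$ in probability. Its expectation lies between $(1-o(1))\sqrt{2\log n}$ and $\sqrt{2\log n}$. Its distance to the second largest value, multiplied by $\sqrt{2\log n}$, converges in law to an exponential variable.
- A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $u$ with probability at most $2e^{-u^2/2}$.
- If the values of $f$ are i.i.d., then under any policy they remain i.i.d. when listed in order of first selection. The same holds for the first observations of the points.

## 3 Parallel Optimization Procedure

### 3.1 Confidence Region

Fix $0<\delta<1$ and take the calibration of [1],
$$\beta_t=2\log\big(|\mathcal X|\,t^2\pi^2/(6\delta)\big).$$
Let $\mathcal E$ be the event that $|f(x)-\hat\mu_t(x)|\le\sqrt{\beta_t}\,\hat\sigma_t(x)$ for all $x$ and $t$. A standard normal exceeds $u$ in absolute value with probability at most $\min(1,1/u)e^{-u^2/2}$. Hence
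$$\Pr(\mathcal E)\ge1-\delta\min(1,\beta_1^{-1/2}).\tag{3}$$
For a width $w\ge1$, the confidence bounds are $\hat f_t^\pm=\hat\mu_t\pm w\sqrt{\beta_t}\,\hat\sigma_t$.

### 3.2 Relevant Region

For a second width $c\ge w$, define
$$y_t^\bullet=\max_x\hat f_t^-(x),\qquad \mathfrak R_t=\big\{x:\ \hat\mu_t(x)+c\sqrt{\beta_{t+1}}\,\hat\sigma_t(x)\ge y_t^\bullet\big\}.$$
Every maximizer of $\hat f_t^+$ lies in $\mathfrak R_t$. Since the prior is centered, $\mathfrak R_1=\mathcal X$. On $\mathcal E$ we have $y_t^\bullet\le f(x^\star)$, and so $x^\star\in\mathfrak R_t$.

### 3.3 GP-UCB-PE

Each batch consists of one UCB query and $K-1$ Pure Exploration (PE) queries:
$$x_t^0\in\operatorname*{argmax}_{x\in\mathcal X}\hat f_t^+(x),\qquad x_t^i\in\operatorname*{argmax}_{x\in\mathfrak R_t}\hat\sigma_t^{(i)}(x)\quad(1\le i<K).$$
All of them lie in $\mathfrak R_t$. Ties may be broken by any rule that depends on the past. The published algorithm has $(w,c)=(1,2)$.

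For comparison, the *nested variant* restricts all $K$ maximizations to $\mathfrak N_t=\mathfrak R_1\cap\dots\cap\mathfrak R_t$, and acts arbitrarily if this set is empty.

## 4 Regret Bounds

### 4.1 Main Results

Theorem 1 of [1] asserts that $R_{TK}\le\sqrt{C_1TK\beta_T\gamma_{TK}+C_2}$ with probability at least $1-\delta$, where $C_1$ depends only on $\sigma$ and $C_2<2$. Our first result contradicts this.

**Theorem 1.** *Fix $\delta$, and let $(w,c)=(1,2)$ and $\sigma^2=1/11$. Suppose that $|\mathcal X|=N$, that $k(x,x)=1$, and that $|k(x,x')|\le N^{-20}$ for $x\ne x'$. Let $T=N$ and $N^{0.99}\le K\le N$. There is an absolute constant $C$ such that, with probability tending to one as $N\to\infty$,*
$$R_{TK}\ge\frac{TK}{C\log N},\qquad\text{whereas}\qquad\sqrt{TK\beta_T\gamma_{TK}}=O\Big(\frac{TK\log N}{\sqrt K}\Big).$$

The next two results identify the worst case. Define
$$\Psi_0=K+\sqrt{TK\gamma},\qquad\Psi_1=\min(T,\gamma)\sqrt{K\min(K,\gamma)},\qquad\Psi=\Psi_0+\Psi_1,$$
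and let $\ell=\log(TK)$. The positive constants $C$ and $p_0$ depend only on $(w,c,\sigma)$, and $C$ may change from line to line.

**Theorem 2.** *Let $TK\ge C$, $\delta\ge1/(TK)$ and $\ell\le\gamma\le TK$. Each statement below holds with probability at least $p_0$ for some centered prior with $k(x,x)\le1$, $|\mathcal X|\le(TK)^C$ and $\gamma_{TK}\le\gamma$.*

- *(a) $R_{TK}\ge\Psi/(C\ell^{5/2})$.*
- *(b) If $c^2<w^2+1$, then $KR_T^K\ge\Psi/(C\ell^{5/2})$.*
- *(c) $KR_T^K\ge\Psi_0/C$. This also holds for the nested variant.*

**Theorem 3.** *For every centered prior with $k(x,x)\le1$, each statement below holds for all $T$ with probability at least $1-2\delta$, where $\gamma=\gamma_{TK}$.*

- *(a) $R_{TK}\le C\sqrt{\beta_{T+1}}\,\Psi$.*
- *(b) If $c^2\ge w^2+1$, then $KR_T^K\le C\sqrt{\beta_{T+1}}\,\Psi_0$.*
- *(c) The nested variant satisfies $R_{TK}\le C\sqrt{\beta_{T+1}}\,\Psi_0$.*

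### 4.2 Discussion

Since $p_0$ does not depend on $\delta$, Theorems 2 and 3 determine the best possible high-probability guarantees, up to a factor $O(\ell^3)$, on domains of polynomial size.

**Table 1.** Worst-case orders, up to logarithmic factors.

| | $R_{TK}$ | $K\,R_T^K$ |
|---|---|---|
| Announced in [1] | $\sqrt{TK\gamma}$ | $\sqrt{TK\gamma}$ |
| $c^2<w^2+1$ | $\Psi_0+\Psi_1$ | $\Psi_0+\Psi_1$ |
| $c^2\ge w^2+1$, including $(1,2)$ | $\Psi_0+\Psi_1$ | $\Psi_0$ |
| Nested variant | $\Psi_0$ | $\Psi_0$ |

The term $K$ is simply the cost of the first batch, and it is negligible when $K\le T$. The substantial correction is $\Psi_1$. For $K\le\gamma\le T$ it equals $K\gamma$, which is the order of the initialization that GP-UCB-PE was designed to avoid. For $K\le\gamma=T$ it exceeds $\Psi_0$ by a factor of order $\sqrt K$. The announced rate is recovered, apart from the first batch, once $T\ge\gamma\min(K,\gamma)$.

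Theorem 1 also rules out dimension-free constants for the RBF kernel with unit length-scale. By the Gilbert–Varshamov bound, $\{0,1\}^d$ contains $N=\lfloor e^{d/160}\rfloor$ points at mutual Hamming distance at least $d/4$. Their correlations are at most $e^{-d/8}\le N^{-20}$. On this set, with $K=\lceil N^{0.99}\rceil\ll T$, the announced bound fails by a factor $e^{\Omega(d)}$.

The noise level in Theorem 1 is chosen to shorten the proof, and Theorem 2 covers every $\sigma$. In Theorem 1, points return because $\beta_t$ grows, an effect noted for sequential GP-UCB in [9]. In Theorem 2, they return because of correlations, and the proof is unchanged if $\beta_t$ is frozen at $\beta_{T+1}$.

For the batch regret, our results confirm the choice made in [1] to enlarge the relevant region. Without enlargement ($c=w$), the speed-up fails in the worst case for every $w$. For $w=1$, the smallest valid constant is $\sqrt2$.

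The upper bounds rest on known ideas. Theorem 3(b) sharpens the argument of [1]. Theorem 3(a) separates the variances above and below $\sigma^2/K$, as in [5]. Theorem 3(c) is the usual elimination argument [6, 10], and we include it to show that $\Psi_1$ is entirely due to returning points.

### 4.3 Proof of Theorem 1

The estimate on the announced bound follows from (2), which gives $\gamma_{TK}\le\frac N2\log(1+11K)$. Until Lemma 4 we assume that the kernel matrix is the identity. Throughout, $N$ is large, and all estimates are uniform in $K$ and in the tie-breaking rule.

Put $L=\sqrt{2\log N}$ and $F=f(x^\star)$. Draw in advance the noise of the first $N^2$ observations of each point $x$, and let $E_n(x)$ be the sum of the first $n$ terms. After $n$ observations, $x$ has posterior mean and deviation
$$\mu(x,n)=f(x)+\frac{11E_n(x)-f(x)}{11n+1},\qquad s(n)=\frac1{\sqrt{11n+1}}.\tag{4}$$
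The *count* of a point is the number of times it has been selected, including earlier in the current batch. Each PE query goes to a point of least count in $\mathfrak R_t$.

Write $z(x)=\mu(x,1)$. A point observed exactly once belongs to $\mathfrak R_t$ if and only if
$$z(x)\ge\theta_t:=y_t^\bullet-\sqrt{\beta_{t+1}/3}.$$
We will show that $\theta_t$ descends slowly through the bulk of the values $z(x)$.

The *pool* consists of the first $\lceil N/3\rceil$ distinct points selected, completed in a fixed order if necessary. Let $\tilde x$ be the best of the $K$ distinct points of the first batch.

**Lemma 1.** *With probability tending to one, $\mathcal E$ holds together with the following.*

- *(i) $|F-L|\le\frac12$. Every other value is at most $F-1/\log N$, and at most $N^{4/5}$ values exceed $L/2$.*
- *(ii) $f(\tilde x)\ge0.99L$, and $|E_n(\tilde x)|\le n\sqrt L$ for all $n$.*
- *(iii) $|E_{n'}(x^\star)-E_n(x^\star)|\le L\sqrt{n'-n}$ for $0\le n\le n'\le N^2$.*
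- *(iv) Every subinterval of $[-1,1]$ of length $60\log N/N$ contains $z(x)$ for some $x$ in the pool.*

*Proof.* For $\mathcal E$, use (3). The claims on the values of $f$ follow from Section 2.2 and Markov's inequality, since at most $N^{3/4}$ values exceed $L/2$ in expectation.

The points $\tilde x$ and $x^\star$ are independent of the noise. The running averages of an i.i.d. Gaussian sequence are almost surely bounded, which gives (ii). Each of the at most $N^4$ nontrivial inequalities in (iii) fails with probability at most $2N^{-11}$.

The values $z(x)$ in the pool are i.i.d. $\mathcal N(0,11/12)$, with density at least $1/5$ on $[-1,1]$. They miss a given subinterval of length $30\log N/N$ with probability at most $N^{-2}$. A union bound over a grid of such intervals gives (iv). ∎

We now work on this event. Let $t_1=\lceil N/2\rceil$ and
$$\theta^-=F-\sqrt{\beta_{N+1}/3},\qquad\theta^+=F-N^{-0.004}-\sqrt{\beta_{t_1+1}/3}.$$
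Both values of $\beta$ are $3L^2+O(1)$, and their difference tends to $4\log2$. Hence $[\theta^-,\theta^+]\subset[-1,1]$ and $\theta^+-\theta^-\ge1/(3L)$.

**Lemma 2.** *Let $x$ be a pool point with $z(x)\in[\theta^-,\theta^+)$. There is a round $\tau\in(t_1,N]$ at the start of which $x$ has been observed exactly once and $\theta_\tau\le z(x)<\theta_{\tau-1}$.*

*Proof.* Unobserved points always lie in $\mathfrak R_t$, because $2\sqrt{\beta_{t+1}}\ge2L>F\ge y_t^\bullet$. During the first $\lfloor N/K\rfloor$ rounds, a point of count zero is available at every query, so every PE query goes to a new point. These rounds therefore select the whole pool, and each pool point is selected only once in the round where it first appears.

Let $2\le t\le N^{0.02}$. By (ii) and (4), $\hat\mu_t(\tilde x)\ge\frac{11}{12}\cdot0.99L-\sqrt L$ and $\hat\sigma_t(\tilde x)\le1/\sqrt{12}$. Since $\beta_{t+1}\le(1.04+o(1))L^2$,
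$$\theta_t\ge0.9075L-\sqrt L-3\sqrt{\beta_{t+1}/12}\ge0.02L>\theta^+.$$

Let $n_t$ be the count of $x^\star$ at the start of round $t$. As $x^\star$ is always relevant, every earlier PE query went to a point of count at most $n_t$. Thus $(K-1)(t-1)\le N(n_t+1)$. For $N^{0.02}\le t\le N$ this gives $n_t\ge N^{0.01}/2$, and so
$$y_t^\bullet\ge\hat f_t^-(x^\star)\ge F-2\sqrt{\beta_t}\,s(n_t)\ge F-N^{-0.004}.\tag{5}$$

We conclude that $\theta_t\ge\theta^+$ for $2\le t\le t_1$. On the other hand $\theta_N\le\theta^-$, because $y_N^\bullet\le F$. Let $\tau$ be the first round after $t_1$ with $\theta_\tau\le z(x)$. Between its first observation and round $\tau$, the point $x$ is outside the relevant region and is not queried. ∎

We next show that these returns happen in many different rounds.

**Lemma 3.** *On the event of Lemma 1, $R_{TK}\ge NK/(C\log N)$.*

*Proof.* If $n_{t_1}<NK/4$, then at least $NK/5$ queries missed $x^\star$, and (i) gives the claim.

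Assume now that $n_{t_1}\ge NK/4$. Every point other than $x^\star$ has a lower confidence bound of at most $F-1/\log N$. By (5), for $t_1\le t\le N$,
$$y_t^\bullet=\mu(x^\star,n_t)-\sqrt{\beta_t}\,s(n_t).$$
In one round $n_t$ grows by at most $K$. By (iii) and (4), $\mu(x^\star,n_t)$ then moves by
$$O\big(L\sqrt K/n_t+LK/n_t^{3/2}\big)=O\big(L/(N\sqrt K)\big).$$
Moreover $s(n_t)$ moves by $O(K/n_t^{3/2})$, and $\sqrt{\beta_t}$ by $O(1/(NL))$. Therefore $|\theta_{t+1}-\theta_t|\le1/N$ for $t_1\le t<N$.

By (iv), there are at least $N/(C\log^{3/2}N)$ pool points whose values $z(x)$ lie in $[\theta^-,\theta^+)$ and differ pairwise by more than $1/N$. Their rounds $\tau$ from Lemma 2 are thus distinct.

In such a round, the returning point is relevant and has count at most $K$ before every PE query. All $K-1$ PE queries therefore go to points of count at most $K$. Over the whole run, a given point can receive at most $K+1$ queries of this kind. By (i), at least
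$$\frac{(K-1)N}{C\log^{3/2}N}-(K+1)N^{4/5}$$
of these queries have value at most $L/2$, and hence regret at least $L/3$. ∎

It remains to allow small correlations.

**Lemma 4.** *For any kernel as in Theorem 1, the conclusion of Lemma 3 holds with probability tending to one.*

*Proof.* The kernel matrix satisfies $\|\mathbf K-\mathbf I\|\le N^{-19}$. By Pinsker's inequality, the total variation distance between $\mathcal N(0,\mathbf K)$ and $\mathcal N(0,\mathbf I)$ tends to zero. We may therefore draw $f$ from $\mathcal N(0,\mathbf I)$ while the algorithm uses $\mathbf K$.

Let $\mathbf D$ be the diagonal matrix of counts and $S$ the vector of summed observations. The algorithm computes the covariance $\Sigma=(\mathbf K^{-1}+11\mathbf D)^{-1}$ and the mean $11\Sigma S$. If $\Sigma_0$ is the covariance for the identity kernel, then
$$\|\Sigma-\Sigma_0\|=\|\Sigma(\mathbf I-\mathbf K^{-1})\Sigma_0\|\le4N^{-19}.$$
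With probability tending to one, $\|S\|\le N^3$ throughout. The means and deviations for the two kernels then differ by $O(N^{-9.5})$.

With the identity kernel, the UCB query and the region are determined by the signs of $O(N^7)$ expressions of the form $\mu(x,n)-\mu(x',n')+\text{constant}$, indexed by $x,x',n,n',t$. Such an expression is Gaussian with variance at least $11/12$, unless $x=x'$ or $n=n'=0$. With probability tending to one, all these Gaussian expressions exceed $N^{-8}$ in absolute value. In the two exceptional cases, a UCB comparison is an exact tie, and a comparison defining the region has margin at least $1/N$. Finally, distinct counts give variances that differ by at least $N^{-5}$.

With probability tending to one, every choice made with $\mathbf K$ is thus a valid choice for the identity kernel. Apply Lemmas 1–3 to the tie-breaking rule that follows this choice whenever it is valid. ∎

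This proves Theorem 1.

### 4.4 Proof of Theorem 2

We first record what one batch achieves inside the relevant region. Let $C_\sigma=2/\log(1+\sigma^{-2})$.

**Lemma 5.** *For every $x\in\mathfrak R_t$,*
$$\hat\sigma_{t+1}(x)^2\le\frac{C_\sigma I_t}{K-1}\qquad\text{and}\qquad\log\Big(1+\frac{(K-1)\hat\sigma_t(x)^2}{\sigma^2}\Big)\le4I_t.$$

*Proof.* For $i\ge1$ we have $\hat\sigma_{t+1}(x)\le\hat\sigma_t^{(i)}(x)\le\hat\sigma_t^{(i)}(x_t^i)$. By (1),
$$\frac{K-1}2\log\big(1+\sigma^{-2}\hat\sigma_{t+1}(x)^2\big)\le I_t.$$
The first claim follows by concavity, as $\hat\sigma_{t+1}\le1$.

The same inequality shows that $K-1$ further observations of $x$, made after the batch, would bring information at most $I_t$. Together with the batch they would bring at most $2I_t$. On their own they bring $\frac12\log(1+(K-1)\hat\sigma_t(x)^2/\sigma^2)$, which cannot be larger. ∎

Two elementary priors account for $\Psi_0$.

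**Lemma 6.** *Statement (c) of Theorem 2 holds.*

*Proof.* Take two points with values $0$ and $g\sim\mathcal N(0,1)$. By (2), $\gamma_{TK}\le\ell$. The whole first batch goes to the second point, so $KR_T^K\ge K$ whenever $g\le-1$.

Next take $(TK)^4$ independent values of variance $\eta=\min(1,2\sigma^2)\gamma/(TK)$. By (2), $\gamma_{TK}\le\gamma$. Under any policy, with probability tending to one, all queried values are below $\sqrt{3\eta\ell}$ while $f(x^\star)\ge\sqrt{7\eta\ell}$. Hence $KR_T^K\ge\sqrt{TK\gamma}/C$.

We keep the prior that gives the larger bound. ∎

For $\Psi_1$ we build a sequence of layers such that exploring one layer brings the next into the relevant region. Chains that reveal one link per round are familiar from parallel convex optimization [12]. Here the chain contains no good point, and the algorithm loses by following it.

**Parameters.** Put $\omega=w$ if $c^2<w^2+1$, and $\omega=c$ otherwise. Let $(a,b)=(1,\omega)/\sqrt{1+\omega^2}$. In both cases $\omega\le c$ and $a+\omega b=\sqrt{1+\omega^2}>c$. Fix $\lambda$ strictly between $c$ and $a+\omega b$. Then fix $0<\varepsilon\le1/200$ so small that
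$$c(1+\varepsilon)(1+2\varepsilon)+6\varepsilon<\lambda<a+\omega b-6\varepsilon,\qquad3c\varepsilon(1+\varepsilon)<\tfrac14.\tag{6}$$
Since $a\le1/\sqrt2$ and $\lambda>1$, we also have $a-\lambda+6\varepsilon\le-\frac14$.

Choose $q\ge3$ such that the expected maximum of $q$ independent standard normals is at least $(1-\varepsilon)\sqrt{2\log q}$. Set
$$B=\lceil5\ell/\varepsilon^2\rceil,\qquad m=qB,\qquad\Lambda=\sqrt{2B\log q}.$$
Split the coordinates of $\mathbb R^m$ into $B$ blocks of size $q$. Let $U$ be the set of vectors that have one entry $B^{-1/2}$ in each block and zeros elsewhere. This is a sparse superposition code [11]. It consists of $e^{\Lambda^2/2}$ unit vectors.

Take integers $J$ and $D$ with $1\le J\le T-2$ and $C_0\ell^4\le D\le K$, where $C_0$ is a large constant. Finally put
$$\kappa^2=\min\Big(\frac12,\frac{\varepsilon\sigma^2}{16}\Big),\qquad\rho=\frac\kappa\Lambda\sqrt{\frac DK}.$$

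**The prior.** Let $g,h_1,\dots,h_D\in\mathbb R$ and $G_0,\dots,G_J\in\mathbb R^m$ be independent standard Gaussians. Their $\nu=1+D+m(J+1)$ scalar coordinates are called the *latent variables*. In the table, $u$ ranges over $U$, and $v$ over the signed basis vectors $\pm e_1,\dots,\pm e_m$.

| Point | Value of $f$ |
|---|---|
| origin $o$ | $0$ |
| decoy $i$, for $1\le i\le D$ | $\rho\,\big(\Lambda g+(1+\varepsilon)h_i\big)$ |
| $(0,v)$, in layer $0$ | $\rho\,\big((1-a/\lambda)\Lambda g+b\langle v,G_0\rangle\big)$ |
| $(j,u,v)$, in layer $1\le j\le J$ | $\rho\,\big(\Lambda g+a\langle u,G_{j-1}\rangle+b\langle v,G_j\rangle\big)$ |

This is a linear kernel in dimension $\nu$, and all variances are at most $2\rho^2\Lambda^2\le1$. For large $TK$ we have $\nu\le(TK)^2$ and $|U|\le|\mathcal X|\le2\nu|U|\le(TK)^C$. For $t\le T+1$, this gives $\Lambda^2\le\beta_t\le\Lambda^2+12\ell$, and hence
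$$\Lambda\le\sqrt{\beta_t}\le(1+\varepsilon)\Lambda.\tag{7}$$

The decoys absorb the first batch, which is the only one whose relevant region is the whole domain.

**Lemma 7.** *All queries of round 1 are decoys. After this round, the posterior deviation of $\Lambda g$ is at most $\varepsilon$.*

*Proof.* The UCB query maximizes the prior variance, so it is a decoy. Suppose that only decoys have been selected so far, and let $V\le1$ be the updated variance of $g$. Every layer point has variance at most $\rho^2(1+\Lambda^2V)$.

Put $\alpha_n=n\rho^2(1+\varepsilon)^2/\sigma^2$. By conditioning on $g$, a decoy of count $n$ has variance
$$\rho^2\Big(\frac{(1+\varepsilon)^2}{1+\alpha_n}+\frac{\Lambda^2V}{(1+\alpha_n)^2}\Big),$$
which is strictly decreasing in $n$. For $n\le2K/D$ we have $\alpha_n\le\varepsilon/(2\Lambda^2)$. The variance is then at least
$$\rho^2\big((1+\varepsilon)^2+\Lambda^2V\big)(1-2\alpha_n)\ge\rho^2\big((1+\varepsilon)^2+\Lambda^2V-2\varepsilon\big)>\rho^2(1+\Lambda^2V).$$
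The next query is therefore a decoy of least count. By induction, all queries are decoys, and the final counts satisfy $n_i\le\lceil K/D\rceil\le2K/D$.

At the end of the round,
$$\frac1V=1+\sum_{i\le D}\frac{n_i\rho^2\Lambda^2}{\sigma^2(1+\alpha_{n_i})}\ge\frac{\kappa^2D}{2\sigma^2}.$$
Since $\Lambda^2\le C\ell$ and $D\ge C_0\ell^4$, we get $\Lambda^2V\le\varepsilon^2$. ∎

For a latent variable $W$, write $\hat W_t$ and $\operatorname{sd}_t(W)$ for its posterior mean and deviation at the start of round $t$. Let $\mathcal A$ be the event on which:

1. $|g+\lambda|\le\varepsilon$;
2. $|\max_{u\in U}\langle u,G_j\rangle-\Lambda|\le2\varepsilon\Lambda$ for every $j$;
3. for all latent $W$ and all $t\le T$, we have $|W|\le\varepsilon\Lambda$, $|\hat W_t|\le\varepsilon\Lambda$ and $|W-\hat W_t|\le\Lambda\operatorname{sd}_t(W)$.

The maximum in item 2 is 1-Lipschitz in $G_j$, and its mean lies in $[(1-\varepsilon)\Lambda,\Lambda]$. By Jensen's inequality, $\hat W_t$ is sub-Gaussian with variance proxy one. Given the past, $W-\hat W_t$ is centered Gaussian. Each inequality in items 2 and 3 thus fails with probability at most $2e^{-\varepsilon^2\Lambda^2/2}\le2(TK)^{-5}$, and there are $O((TK)^3)$ of them. For large $TK$, it follows that $\Pr(\mathcal A)\ge\frac12\Pr(|g+\lambda|\le\varepsilon)$, which is a positive constant.

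**Lemma 8.** *On $\mathcal A$, for each $0\le j\le J$, all PE queries of round $j+2$ lie in layer $j$. If $c^2<w^2+1$, so does the UCB query. Every layer point has regret at least $\rho\Lambda/4$.*

*Proof.* On $\mathcal A$, every layer point has value at most $\rho\Lambda(a-\lambda+6\varepsilon)\le-\rho\Lambda/4$, whereas $f(o)=0$. This proves the last claim.

Call $G_j$ *learned* once its posterior covariance has trace at most $\varepsilon^2$. By item 3, its posterior mean is then within Euclidean distance $\varepsilon\Lambda$ of $G_j$. By Lemma 7 and items 1 and 3, $|\hat g_t+\lambda|\le2\varepsilon$ for $t\ge2$.

We prove by induction that, at the start of round $t=j+2$, the vectors $G_0,\dots,G_{j-1}$ are learned and the layers $j,\dots,J$ have never been queried. For $j=0$ this is Lemma 7.

Under the induction hypothesis, $G_j,\dots,G_J$ still have their prior law and are independent of the other latent variables. For $j\ge1$, let $u_j$ maximize $\langle u,G_{j-1}\rangle$, and call the $2m$ points $(j,u_j,v)$ *active*. For $j=0$, the active points are all the $(0,v)$. The definition of $f$ gives the following bounds.

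| Point | $\hat\mu_t/(\rho\Lambda)$ | $\hat\sigma_t/\rho$ |
|---|---|---|
| decoy, or in a layer after $j$ | $\le-\lambda+6\varepsilon$ | $\le1+2\varepsilon$ |
| in a layer before $j$ | $\le a-\lambda+6\varepsilon$ | $\le3\varepsilon$ |
| in layer $j$ | $\le a-\lambda+6\varepsilon$ | $\ge b$ |
| active | $\ge a-\lambda-6\varepsilon$ | $\ge b$ |

All posterior means other than that of $o$ are negative, so $y_t^\bullet=0$. By (6) and (7), the points in the first two rows lie outside $\mathfrak R_t$. Every active point satisfies
$$\hat\mu_t+\omega\sqrt{\beta_t}\,\hat\sigma_t\ge\rho\Lambda(a+\omega b-\lambda-6\varepsilon)>0.\tag{8}$$
Hence $\mathfrak R_t$ contains the active points and is contained in the union of layer $j$ and $\{o\}$.

The origin has variance zero, while the active points keep a positive variance. So all PE queries lie in layer $j$. If $c^2<w^2+1$, then $\omega=w$, and (8) shows that the UCB query is not $o$ either.

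The batch involves at most $2m+1$ latent variables, so (2) gives $I_t\le C\ell^2$. By Lemma 5, every active point has variance at most $C\ell^2/K$ after the round. The values of the active points with $v=e_i$ and $v=-e_i$ differ by $2\rho b\langle e_i,G_j\rangle$. The posterior covariance of $G_j$ therefore has trace at most
$$\frac{Cm\ell^2}{K\rho^2b^2}\le\frac{C\ell^4}{D}\le\varepsilon^2,$$
provided $C_0$ is large enough. Thus $G_j$ is learned, and the induction continues. ∎

We can now conclude. For a large constant $A$, take
$$D=\Big\lfloor\min\Big(K,\frac\gamma{A\ell}\Big)\Big\rfloor,\qquad J=\Big\lfloor\min\Big(T-2,\frac\gamma{A\ell^2}\Big)\Big\rfloor.$$

Suppose first that $T\ge3$ and $D\ge C_0\ell^4$. Then $J\ge1$, and (2) gives $\gamma_{TK}\le\nu\ell\le\gamma$. By Lemma 8, on $\mathcal A$,
$$R_{TK}\ge(J+1)(K-1)\frac\kappa4\sqrt{\frac DK}\ge\frac{\Psi_1}{C\ell^{5/2}}.$$
When $c^2<w^2+1$, the same bound holds for $KR_T^K$. We use either this prior or that of Lemma 6, whichever gives the larger bound.

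In the remaining cases, either $T\le2$ and $\Psi_1\le2K$, or $\min(K,\gamma)\le C\ell^5$ and $\Psi_1\le C\ell^{5/2}\sqrt{TK\gamma}$. Lemma 6 then suffices. This proves Theorem 2. ∎

### 4.5 Proof of Theorem 3

We work on $\mathcal E$. We have $f(x^\star)\le y_t^\bullet+(w+1)\sqrt{\beta_t}\,\hat\sigma_t(x^\star)$. For $x\in\mathfrak R_t$, we also have $f(x)\ge y_t^\bullet-(c+1)\sqrt{\beta_{t+1}}\,\hat\sigma_t(x)$. Hence
$$f(x^\star)-f(x)\le4c\sqrt{\beta_{t+1}}\,\max\big(\hat\sigma_t(x),\hat\sigma_t(x^\star)\big)\qquad(x\in\mathfrak R_t).\tag{9}$$

*Part (a).* Let $\bar\sigma_t=\max_{x\in\mathfrak R_t}\hat\sigma_t(x)$. By (9), $R_{TK}\le4c\sqrt{\beta_{T+1}}\,K\sum_{t\le T}\bar\sigma_t$. Since $\mathfrak R_1=\mathcal X$, Lemma 5 gives $\bar\sigma_t^2\le\min(1,C_\sigma\gamma/(K-1))$ for $t\ge2$.

By the second inequality of Lemma 5, a round with $(K-1)\bar\sigma_t^2>\sigma^2$ has $I_t\ge\frac14\log2$. There are at most $\min(T,6\gamma)$ such rounds. In every other round, the same inequality gives $(K-1)\bar\sigma_t^2\le6\sigma^2I_t$. By the Cauchy–Schwarz inequality,
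$$\sum_{t\le T}\bar\sigma_t\le1+\min(T,6\gamma)\min\Big(1,\sqrt{\frac{C_\sigma\gamma}{K-1}}\Big)+\sigma\sqrt{\frac{6T\gamma}{K-1}}\le\frac{C\Psi}K.$$

*Part (b).* Given the past and the batch, $\hat\mu_{t+1}(x)-\hat\mu_t(x)$ is centered Gaussian with variance $\hat\sigma_t(x)^2-\hat\sigma_{t+1}(x)^2$. With probability at least $1-\delta$, it is at most $\sqrt{\beta_t}$ times its deviation for all $x$ and $t$. Evaluating at $x_{t+1}^0$, we then have
$$y_t^\bullet\le f(x^\star)\le\hat f_{t+1}^+\le\hat\mu_t+\sqrt{\beta_{t+1}}\Big(\sqrt{\hat\sigma_t^2-\hat\sigma_{t+1}^2}+w\hat\sigma_{t+1}\Big)\le\hat\mu_t+\sqrt{(1+w^2)\beta_{t+1}}\,\hat\sigma_t.$$
So $x_{t+1}^0\in\mathfrak R_t$ when $c^2\ge w^2+1$. The regret of $x_t^0$ is at most $(w+1)\sqrt{\beta_t}\,\hat\sigma_t(x_t^0)$. Lemma 5, (1) and the Cauchy–Schwarz inequality give
$$R_T^K\le(w+1)\sqrt{\beta_T}\Big(1+\sqrt{\frac{C_\sigma T\gamma}{K-1}}\Big).$$

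*Part (c).* For the nested variant, $x^\star\in\mathfrak N_t$, and Lemma 5 holds with $\mathfrak N_t$ in place of $\mathfrak R_t$. Since $\mathfrak N_{t+1}\subset\mathfrak N_t$, we have $\hat\sigma_{t+1}^2\le C_\sigma I_t/(K-1)$ on $\mathfrak N_{t+1}$. Summing (9) over all queries and applying the Cauchy–Schwarz inequality gives the claim. ∎

## 5 Conclusion

We have determined the worst-case batch regret and full regret of GP-UCB-PE on finite domains, up to logarithmic factors. The batch guarantee of [1] holds after the first round and is tight, and the smallest constant in the relevant region that preserves it is $\sqrt2$. The full regret guarantee is false. The missing term is $\min(T,\gamma)\sqrt{K\min(K,\gamma)}$. No choice of constant widths removes it, whereas forbidding discarded points to return does.

Our hard priors depend on $T$ and $K$, which is enough to refute bounds with universal constants. We leave open the size of the extra term for a single Matérn or RBF prior on a continuous cube, as well as the exact logarithmic factors.
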